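# Finite Controllability of Tuple-Generating Dependencies up to Reformulation: Bounded Nulls and Open Triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which ontologies can be expressed by finitely controllable (FC) tuple-generating dependencies (TGDs). A *reformulation* of a set of TGDs reads the database through a read-only copy of its predicates, may use auxiliary predicates, and entails the same constant-free Boolean conjunctive queries. We show that an FC reformulation exists exactly when query answering is decidable and, for each non-entailed query, one can compute a finite homomorphic image of the chase that avoids it. For sets whose universal models have finite partition-width, we further show that there is only one obstruction: a conjunctive query that defines arbitrarily large transitive tournaments but no loop. It follows that every bounded-treewidth set has an FC reformulation, although such sets need not be FC themselves.

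## 1 Introduction

In ontological query answering, a query $Q$ is evaluated over all models of a database $D$ and a set $\Sigma$ of TGDs. The problem is undecidable in general. It becomes decidable when $\Sigma$ is *finitely controllable* (FC), that is, when every non-entailed query fails in some finite model. This property has been established class by class: for inclusion dependencies (Rosati 2011), guarded TGDs (Bárány, Gottlob, and Otto 2014), sticky TGDs (Gogacz and Marcinkowski 2017), shy TGDs (Amendola, Leone, and Manna 2017) and tame TGDs (Gottlob, Manna, and Pieris 2018).

Asuncion and Zhang (2018) looked for one explanation of these results. Their proposal has two steps. First, unless a recursive "triangle" relates unboundedly many nulls to each other, finitely many nulls suffice to represent the chase for a given query. Second, such a representation yields a finite model. Read as a general principle, the second step fails, because merging nulls can make further rules applicable.

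**Example 1.** Let $\Sigma_1$ and $\Sigma_2$ both contain $\mathsf e(X,Y)\to\exists Z\,\mathsf e(Y,Z)$. The set $\Sigma_1$ also has
$$\mathsf e(X,Y)\wedge \mathsf e(Y,Z)\to \mathsf e(X,Z),$$
while $\Sigma_2$ also has
$$\mathsf e(X,Y)\to\mathsf s(Y,Y),\qquad \mathsf s(Y,Y')\wedge\mathsf e(X,Y)\wedge\mathsf e(X',Y')\to\mathsf s(X,X').$$

Neither set is FC. The chase of $\Sigma_1$ can contain an infinite strict order, and then every finite image has a loop. The set $\Sigma_2$ was used by Ostropolski-Nalewaja and Thomazo (2026) to show that bounded treewidth does not imply FC. Its chase has finite images that avoid any given non-entailed query, but these images need not be models.

We show that the failure of $\Sigma_2$ can be repaired by changing the rules and that the failure of $\Sigma_1$ cannot. Our results concern constant-free Boolean queries, and reformulations in the sense of Definition 1.

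- An ontology has an FC reformulation iff it has *computably bounded nulls* (Theorem 1). The reformulation is FC in the full sense, including on databases and queries that use its auxiliary predicates.
- An ontology whose universal models have finite partition-width has an FC reformulation iff it has no *open triangle* (Theorems 2 and 3). Finite partition-width subsumes finite treewidth and finite cliquewidth (Feller et al. 2025).
- Every bounded-treewidth set has an FC reformulation (Theorem 4).
- Without a width assumption, decidability and the absence of open triangles do not suffice (Theorem 5).

Theorem 1 continues the characterizations of the expressive power of existential rules (Rudolph and Thomazo 2015; Zhang, Zhang, and You 2016) and of chase-terminating ones (Bourgaux et al. 2021). The last of these concerns one fixed query, and we use it as a component. Here a single set of rules must serve all queries.

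Gogacz and Marcinkowski (2013) used query-preserving finite quotients of the chase. They also considered, and refuted, the conjecture that definable orders are the only obstruction to FC. Theorem 3 gives a setting in which a form of that conjecture holds. Larroque, Ostropolski-Nalewaja, and Thomazo (2025) excluded unbounded loop-free tournaments for first-order rewritable rules.

Theorem 2 extends two results from graph theory. One is the existence of restricted dualities (Nešetřil and Ossona de Mendez 2008), in the case of bounded treewidth. The other is the $\chi$-boundedness of graphs of bounded cliquewidth (Dvořák and Král' 2012). The use of Colcombet's theorem for colouring comes from Bonamy and Pilipczuk (2020). We take our two central notions, in semantic form, from Asuncion and Zhang, but use none of their theorems.

Section 2 gives the background. Section 3 introduces reformulations, bounded nulls and open triangles. Section 4 proves the main results, and Section 5 concludes.

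## 2 Preliminaries

### 2.1 Basic notions and notations

A *schema* is a finite set of predicates of positive arity. A *structure* is a set with a relation for each predicate. A set of atoms is viewed as a structure on its terms, and a *database* is a finite set of atoms over constants.

We write $A\to B$ if there is a homomorphism from $A$ to $B$. Our rules and queries have no constants, so homomorphisms need not fix constants. The relations of a *quotient* of $A$ are the images of those of $A$. A *colouring* always uses finitely many colours. In a rooted tree, the *meet* of two nodes is their lowest common ancestor.

### 2.2 TGDs, query answering and the chase

A *TGD* is a constant-free sentence $\varphi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf Y,\mathbf Z)$, where $\varphi$ and $\psi$ are non-empty conjunctions of atoms. Sets of TGDs are finite. A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of constant-free atoms, which we identify with a finite structure.

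A model of $D\cup\Sigma$ is *universal* if it maps into every model. The chase $\mathsf{chase}(D,\Sigma)$ is universal, so $D\cup\Sigma\models Q$ iff $Q\to\mathsf{chase}(D,\Sigma)$. If $D\to D'$, then $\mathsf{chase}(D,\Sigma)\to\mathsf{chase}(D',\Sigma)$. The set $\Sigma$ is *FC* if, for every database $D$ and every non-entailed BCQ $Q$, some finite model of $D\cup\Sigma$ falsifies $Q$.

A *coloured tree* is the infinite binary tree with finitely many arbitrary unary predicates. A structure is *tree-definable* if, up to isomorphism, its domain and relations are definable in a coloured tree in monadic second-order logic (MSO). These are the countable structures of finite partition-width, and they include those of finite treewidth or cliquewidth (Blumensath 2006; Feller et al. 2025).

We call $\Sigma$ a *finite-partition-width set* if $D\cup\Sigma$ has a tree-definable universal model for every $D$. It is a *bounded-treewidth set* if there is always a countable universal model of finite treewidth.

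### 2.3 Known results

**Fact 1** (Bourgaux et al. 2021). *Let $\mathcal Q$ be a decidable class of databases over a schema, closed under homomorphisms. There is a set $\Gamma$ of constant-free existential rules with a nullary predicate $\mathsf{Goal}$ such that $D\cup\Gamma\models\mathsf{Goal}$ iff $D\in\mathcal Q$, for all $D$ over that schema. The standard chase with $\Gamma$ terminates on every database.*

A *labelled tree* is a finite rooted tree, with at most three children per node, whose edges carry elements of a finite semigroup $\mathbb S$. If $u$ is a proper ancestor of $v$, then $\sigma(u,v)$ is the product along the path from $u$ to $v$.

**Fact 2** (Colcombet 2007). *There is $K$, depending only on $\mathbb S$, such that the nodes of every labelled tree can be given levels in $\{1,\dots,K\}$ with the following property. If $x,y,z$ occur in this order down a branch, have the same level, and no node between $x$ and $z$ has a greater level, then $\sigma(x,z)=\sigma(x,y)$.*

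The *pattern* of a tuple of distinct leaves is the isomorphism type of the tree formed by the root, the numbered entries and their meets, with each edge $(u,v)$ labelled $\sigma(u,v)$.

**Fact 3** (composition method; Shelah 1975). *For every MSO formula $\psi(X_1,\dots,X_m)$ there is a finite semigroup with the following property. Every finite non-empty set $A$ of nodes of a coloured tree is the leaf set of a labelled tree in which the truth of $\psi$ on distinct elements of $A$ depends only on their pattern.*

To obtain this tree, take the ancestors of $A$ and hang a new leaf below each element of $A$. The label of a path records the colours, direction and child subtree types at its first step, together with the action of the remaining steps on MSO types.

## 3 Bounded Nulls and Open Triangles

An *ontology* $O$ consists of a set $\Sigma$ of TGDs, a *data schema* $\mathcal R_d$ and a *query schema* $\mathcal R_q$. In the usual case both are the schema of $\Sigma$. For $D$ over $\mathcal R_d$, let $U(D)$ be the $\mathcal R_q$-reduct of $\mathsf{chase}(D,\Sigma)$. For empty $D$ we take one isolated element.

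**Definition 1 (*Reformulation*).** Let $D^{\rm in}$ result from $D$ by renaming each predicate $P$ to a fresh $P^{\rm in}$. A *reformulation* of $O$ is a set $\Sigma'$ of TGDs, with no $P^{\rm in}$ in a head, such that
$$D^{\rm in}\cup\Sigma'\models Q\iff D\cup\Sigma\models Q$$
for all databases $D$ over $\mathcal R_d$ and BCQs $Q$ over $\mathcal R_q$.

The renaming is the familiar separation of extensional and intensional predicates. Without it nothing could be gained in the usual case. The reduct $M$ of a finite model of $\Sigma'$ would be a database with $\mathsf{chase}(M,\Sigma)\to M$, so its core would already be a model of $\Sigma$.

**Definition 2 (*Bounded nulls*).** A structure $I$ has *bounded nulls* if for every BCQ $Q\not\to I$ there is a finite $M$ with $I\to M$ and $Q\not\to M$. An ontology has *computably bounded nulls* if some algorithm, given $D$ and $Q$, either correctly reports $Q\to U(D)$ or returns such an $M$ for $U(D)$.

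Now let $\Phi$ be a finite structure with two tuples $\mathbf x,\mathbf y$ of equal length, which may overlap. To form $\Phi^{(n)}$, take tuples $\mathbf z_1,\dots,\mathbf z_n$ and, for each $a<b$, glue in a fresh copy of $\Phi$ with $\mathbf x$ on $\mathbf z_a$ and $\mathbf y$ on $\mathbf z_b$. Let $\Phi^\circ$ be the quotient of $\Phi$ that identifies $\mathbf x$ with $\mathbf y$.

**Definition 3 (*Open triangles*).** $\Phi$ is an *open triangle* of $I$ if $\Phi^{(n)}\to I$ for all $n$, but $\Phi^\circ\not\to I$. An ontology has an open triangle if some $U(D)$ has one.

**Example 2.** For $\Sigma_1$ and $D=\{\mathsf e(c,d)\}$, the atom $\mathsf e(x,y)$ is an open triangle. Here $\Phi^{(n)}$ is the transitive tournament on $n$ elements and $\Phi^\circ$ is a loop.

**Lemma 1.** *A structure with bounded nulls has no open triangle.*

*Proof.* Suppose all $\Phi^{(n)}$ map to $I$, and $I\to M$ with $M$ finite. For large $n$, two of the tuples $\mathbf z_a$ have the same image in $M$. Hence $\Phi^\circ\to M$. $\Box$

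Call a class $\mathcal K$ of finite structures *closed* if:

- $A\to B$ and $B\in\mathcal K$ imply $A\in\mathcal K$; and
- $\Phi^\circ\in\mathcal K$ whenever all $\Phi^{(n)}\in\mathcal K$.

Thus $I$ has no open triangle iff the finite structures that map to $I$ form a closed class.

An *expansion* $\Psi$ assigns to each finite structure $A$ a finite structure, possibly over another schema, whose domain contains that of $A$ and a fixed disjoint set $E$. It must satisfy two conditions:

1. Every homomorphism $A\to B$ extends to a homomorphism $\Psi(A)\to\Psi(B)$ that fixes $E$.
2. If $A'$ is a quotient of $A$, then $\Psi(A')$ maps to the corresponding quotient of $\Psi(A)$.

We use two kinds of expansion, and both conditions are immediate for each. The first replaces every tuple or element of $A$ by a gadget whose other elements are fresh or lie in $E$. The second builds relations by concatenating tuples of $A$ with each other and with fixed tuples over $E$.

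**Lemma 2.** *If $\mathcal K$ is closed and $\Psi$ is an expansion, then $\Psi^{-1}(\mathcal K)$ is closed.*

*Proof.* The first requirement follows from condition 1. Suppose all $\Psi(\Phi^{(n)})$ lie in $\mathcal K$. Let $\mathbf e$ list $E$, and equip $\Psi(\Phi)$ with the tuples $\mathbf{ex}$ and $\mathbf{ey}$. Condition 1, applied to each copy of $\Phi$, gives $\Psi(\Phi)^{(n)}\to\Psi(\Phi^{(n)})$. So $\Psi(\Phi)^\circ\in\mathcal K$, and condition 2 gives $\Psi(\Phi^\circ)\in\mathcal K$. $\Box$

## 4 Main Results

### 4.1 The expressive power of finite controllability

**Theorem 1 (*FC reformulations*).** *An ontology has an FC reformulation iff it has computably bounded nulls.*

The reformulation builds an infinite chain of stages. Each stage emits a finite part of the chase. This part travels down the chain, and each stage on the way takes its direct product with a finite image of the chase. The products lose no entailed query. A finite model replaces the far end of the chain by one element at which all auxiliary atoms hold, and the products then filter out what this element wrongly emits.

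*Proof.* ("$\Longrightarrow$") Let $\Sigma'$ be an FC reformulation. Given $D$ and $Q$, search in parallel for a proof of entailment and for a finite model of $D^{\rm in}\cup\Sigma'$ that falsifies $Q$. One search succeeds. In the second case, let $M$ be the $\mathcal R_q$-reduct of the model, taken non-empty. Every finite substructure of $U(D)$ is entailed and so maps to $M$. By compactness, $U(D)\to M$.

("$\Longleftarrow$") We proceed in five steps.

**Step 1: two sequences of structures.** Fix a computable list $(D_n,Q_n)_{n\ge1}$ in which every pair of a database and a BCQ occurs infinitely often. For each $D$, define $\mathcal R_q$-structures $G_n(D)$ and $F_n(D)$ on $\{1,\dots,n\}$.

- If $Q_n\to U(D_n)$, $Q_n$ has at most $n$ elements, and $D_n\to D$, then $G_n(D)$ has the atoms of a fixed copy of $Q_n$. Otherwise it has no atoms.
- If the algorithm returns a structure $M$ with at most $n$ elements on $(D_n,Q_n)$, and $D\to D_n$, then $F_n(D)$ has the atoms of a fixed copy of $M$. Otherwise it has all possible atoms.

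Both are computable, and their sets of atoms can only grow along homomorphisms $D\to D'$. Moreover:

- **(a)** $G_n(D)\to U(D)\to F_n(D)$ for all $n$.
- **(b)** If $A$ is finite and $A\to U(D)$, then $A\to G_n(D)$ for infinitely many $n$.
- **(c)** If $A$ is finite and $A\not\to U(D)$, then $A\not\to F_n(D)$ for infinitely many $n$.

Let $W\in\{F,G\}$ and let $R\in\mathcal R_q$ have arity $r$. Consider databases over $\mathcal R_d$, a binary predicate $\mathsf{Next}$, and unary predicates $\mathsf{Root},\mathsf{Last},\mathsf{Mark}_1,\dots,\mathsf{Mark}_r$. A *count* is a $\mathsf{Next}$-walk from a $\mathsf{Root}$ element to a $\mathsf{Last}$ element. Put a database with $\mathcal R_d$-part $D$ in the class $\mathcal Q_{W,R}$ if either:

- it has two counts of different lengths; or
- it has a count $x_1,\dots,x_n$, and $W_n(D)$ has an atom $R(i_1,\dots,i_r)$ with $\mathsf{Mark}_j(x_{i_j})$ for all $j$.

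This class is decidable and closed under homomorphisms. Let $\Gamma_{W,R}$ be given by Fact 1.

**Step 2: the rules.** Give each $\Gamma_{W,R}$ private predicates. Add parameters $L,M_1,\dots,M_r$ in front of the arguments of every atom, and add $\bigwedge_j\mathsf{Past}(L,M_j)$ to every body. Write $\mathsf W_R(L,\mathbf M)$ for the resulting goal atom. Under the same guard, add rules without existential variables that supply the following input for these parameters:

- all atoms over the predicates $P^{\rm in}$;
- the $\mathsf{Root}$ and $\mathsf{Next}$ atoms on terms $X$ with $\mathsf{Past}(L,X)$;
- $\mathsf{Last}(X)$ whenever $\mathsf{Next}(X,L)$; and
- the atoms $\mathsf{Mark}_j(M_j)$.

We call these rules and their private predicates the *boxes*. The *local* predicates are those of the boxes together with $\mathsf{Past}$, $\mathsf{Emit}$, $\mathsf{Pair}$ and all $\mathsf{Flow}_R$. The predicate $\mathsf{Flow}$ is not local.

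The set $\Sigma'$ consists of the boxes and the following rules. Rule (1) is included for every predicate $P$ and position $i$, rule (6) for every local $P$, and the rules mentioning $R$ for every $R\in\mathcal R_q$.

1. $P(\mathbf X)\to\mathsf{Term}(X_i)$
2. $\mathsf{Term}(X)\to\exists L,Z\ \mathsf{Root}(L)\wedge\mathsf{Stage}(L)\wedge\mathsf{Stage}(Z)\wedge\mathsf{Past}(Z,Z)$
3. $\mathsf{Stage}(L)\to\exists L'\ \mathsf{Next}(L,L')\wedge\mathsf{Stage}(L')$
4. $\mathsf{Next}(L,L')\to\mathsf{Past}(L',L)$, and $\mathsf{Next}(L,L')\wedge\mathsf{Past}(L,X)\to\mathsf{Past}(L',X)$
5. $\mathsf{Past}(L,L)\to\mathsf{Next}(L,L)\wedge\mathsf{Flow}(L,L)$
6. $\mathsf{Past}(L,L)\wedge\bigwedge_i\mathsf{Term}(X_i)\to P(L,\mathbf X)$
7. $\mathsf{Past}(L,M)\to\exists V\ \mathsf{Emit}(L,M,V)\wedge\mathsf{Flow}(L,V)$
8. $\mathsf G_R(L,\mathbf M)\wedge\bigwedge_i\mathsf{Emit}(L,M_i,V_i)\to\mathsf{Flow}_R(L,\mathbf V)$
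9. $\mathsf{Next}(L,L')\wedge\mathsf{Past}(L,M)\wedge\mathsf{Flow}(L',Y)\to\exists V\ \mathsf{Pair}(L,L',M,Y,V)\wedge\mathsf{Flow}(L,V)$
10. $\mathsf{Next}(L,L')\wedge\mathsf F_R(L,\mathbf M)\wedge\mathsf{Flow}_R(L',\mathbf Y)\wedge\bigwedge_i\mathsf{Pair}(L,L',M_i,Y_i,V_i)\to\mathsf{Flow}_R(L,\mathbf V)$
11. $\mathsf{Root}(L)\wedge\mathsf{Next}(L,L')\wedge\mathsf{Flow}_R(L',\mathbf V)\to R(\mathbf V)$

Rules (5) and (6) are a local form of the emergency brake of Bourgaux et al. (2021).

**Step 3: two models.** Let $B$ be any non-empty database over the schema of $\Sigma'$, and let $D^{\rm in}$ be its input part. Apply (2) once, creating a root $o$ and a term $z$, and close under (1) and (4)–(6).

Call a term $\ell$ *dead* if $\mathsf{Past}(\ell,\ell)$ now holds, and *live* otherwise. Successors of dead terms are dead, and $\mathsf{Next}$ is acyclic on live terms. All these terms have *index* $0$. We build a structure $J$ as follows.

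- Attach to each live $\ell_0$ with $\mathsf{Stage}(\ell_0)$ a fresh infinite *ray* $\ell_1,\ell_2,\dots$ by (3), and close under (4). The term $\ell_k$ is live and has index $k$.
- Each live $\ell$ has a finite past. For each parameter tuple from that past, supply the inputs and run the terminating chase of each box. This chase includes any box atoms that $B$ contains.
- Close under all remaining rules. Apply (7) and (9) only at live terms, and name their nulls $e(\ell,m)$ and $p(\ell,\ell',m,y)$.

At a dead $\ell$, all local atoms hold. So the boxes are satisfied there, and $\ell$ itself witnesses (3), (7) and (9). Thus $J$ is a model. It was obtained by chase steps, so it is universal.

Define $J_N$ in the same way, but end each ray at $\ell_N$ and add $\mathsf{Next}(\ell_N,z)$. The boxes at live terms receive the same inputs as in $J$, and we use the same box chases. Again $J_N$ is a model of $B\cup\Sigma'$.

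The model $J_N$ is finite. A dead term has no $\mathsf{Flow}$ atoms beyond those of $B$ and rule (5), and the live terms form a finite acyclic graph along which (9) creates finitely many nulls.

**Step 4: flows on a ray.** The *flow at* $\ell_k$ is the $\mathcal R_q$-structure given by $\mathsf{Flow}(\ell_k,\cdot)$ and the $\mathsf{Flow}_R(\ell_k,\cdot)$. For $k\ge1$ no atom of $B$ mentions $\ell_k$, so its boxes decide exactly the classes $\mathcal Q_{W,R}$. Consider the $\mathsf{Next}$-walks from $\mathsf{Root}$ terms to $\ell_0$.

*Case 1: there are none.* Then no flow on the ray has an atom, in $J$ or in $J_N$.

*Case 2: two have different lengths.* Then every relation of the flow at $\ell_k$ holds of the constant tuple on $e(\ell_k,\ell_0)$.

*Case 3: they all have $d$ edges.* Then every count at $\ell_k$ has $d+k$ elements. An element has the same position in all counts through it, since otherwise splicing two counts would change the length. So the structures $\mathsf F_R(\ell_k,\cdot)$ and $\mathsf G_R(\ell_k,\cdot)$ are homomorphically equivalent to $F_{d+k}(D)$ and $G_{d+k}(D)$. Up to this equivalence,
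$$\text{flow at }\ell_k\;=\;G_{d+k}(D)\ \sqcup\ \bigl(F_{d+k}(D)\times\text{flow at }\ell_{k+1}\bigr).$$

In Case 3 we have, for every finite $A$ and $k\geq 1$,
$$A\to\text{flow at }\ell_k\text{ in }J\iff A\to U(D).\tag{$*$}$$
Indeed, each element of this flow descends from an emission at some $\ell_j$, and atoms only join elements with the same $j$. So the flow maps to $U(D)$ by (a). Conversely, if $A\to U(D)$, then $A$ maps to some $G_{d+j}(D)$ with $j\ge k$ by (b), and to all the intervening factors by (a).

When $B=D^{\rm in}$, the only ray starts at $o$ and is in Case 3. By (11) and $(*)$, $\Sigma'$ is a reformulation.

**Step 5: finite controllability.** Let $B$ be arbitrary again, and let $Q$ be a BCQ with $s$ variables over the schema of $\Sigma'$. By (c) we can choose $N>s+2$ with the following property, for every ray in Case 3:

> Every structure with at most $s$ elements that maps to $F_{d+j}(D)$ for all $s+2\le j\le N$ also maps to $U(D)$.

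It suffices to show that $Q\to J_N$ implies $Q\to J$. Fix a match of $Q$ in $J_N$. Choose $g\in\{2,\dots,s+2\}$ such that the match uses no ray term of index $g$.

Start from a flow null in the match that was created at index at most $g$, and repeatedly pass from $p(\ell,\ell',m,y)$ to $y$. If this reaches a null created at some $\ell_g$, stop and call that null a *seed*. Each ray has at most $s$ seeds.

We claim that on each ray the seeds, with their flow atoms in $J_N$, have a homomorphism $f$ to the flow at $\ell_g$ in $J$. In Cases 1 and 2 a constant map works. In Case 3, split the seeds according to the emission they descend from, with a separate part for those that descend from $z$. No atom joins different parts. An emitted part maps to $U(D)$ by (a). The part from $z$ maps to $F_{d+j}(D)$ for all $g\le j\le N$, and hence to $U(D)$. Now $(*)$ gives $f$.

Define a map $\theta$ into $J$ as follows.

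- Ray terms of index greater than $g$, and all nulls created at them, go to $z$.
- Seeds are mapped by $f$.
- For a null met above and created at index less than $g$, put $\theta(p(\ell,\ell',m,y))=p(\ell,\ell',m,\theta(y))$.
- All other terms of the match, and all terms met above, are fixed.

We check the atoms of the match. The atoms of $B$ are fixed. The $\mathsf{Term}$, $\mathsf{Root}$, $\mathsf{Stage}$ and $\mathsf{Next}$ atoms are preserved, because none of them mentions a ray term of index $g$. For a local or $\mathsf{Flow}$ atom with first argument $\ell$, there are three possibilities.

- If $\ell$ is dead, all local atoms at $\ell$ hold in $J$, and its $\mathsf{Flow}$ atoms are fixed.
- If $\ell$ has index greater than $g$, the image is a local atom at $z$ or is $\mathsf{Flow}(z,z)$.
- If $\ell$ is live and has index less than $g$, its $\mathsf{Past}$, $\mathsf{Emit}$ and box atoms are fixed. Its $\mathsf{Pair}$ and $\mathsf{Flow}$ atoms are preserved by the definition of $\theta$.

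In the last case it remains to treat $\mathsf{Flow}_R$ atoms, which we do by induction on their derivation. Atoms from $B$ or from (8) are fixed. In an application of (10), the premise at $\ell'$ is preserved: by (6) if $\ell'$ is dead, by $f$ if it has index $g$, and by induction otherwise. This also covers the atoms produced by (11), whose premises lie at index at most $1$.

Hence $Q\to J$. The empty database, and predicates outside the schema of $\Sigma'$, need no further argument. So $\Sigma'$ is FC. $\Box$

### 4.2 Open triangles under finite width

**Theorem 2 (*Bounded nulls*).** *A non-empty tree-definable structure has bounded nulls iff it has no open triangle.*

We reduce the theorem to colouring hypergraphs. A subset of a structure $A$ is *full* if every relation of $A$ has a tuple inside it. Let $\chi(A)$ be the least number of parts in a partition with no full part, or $\infty$ if there is no such finite partition. The *loop* is the one-element structure in which all relations hold.

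**Definition 4 (*Nested structures*).** Let $T$ be a finite rooted tree with leaf set $V$, and let $S$ be another finite rooted tree, called a *shape*. Suppose we are given:

- a set $V_\nu\subseteq V$ for each leaf $\nu$ of $S$; and
- a $d$-ary relation $H_\nu^u$ on the children of $u$, for each inner node $u$ of $T$ and each inner node $\nu$ of $S$ with children $\nu_1,\dots,\nu_d$, where $d\geq 1$.

Let $v$ be a node of $T$. For a leaf $\nu$, let $P_\nu(v)$ be the set of elements of $V_\nu$ at or below $v$. For an inner node $\nu$, let
$$P_\nu(v)=\bigcup_{u\text{ at or below }v}\ \ \bigcup_{(c_1,\dots,c_d)\in H^u_\nu}P_{\nu_1}(c_1)\times\dots\times P_{\nu_d}(c_d).$$
The relation *defined by* $S$ is $P_{\mathrm{root}(S)}(\mathrm{root}(T))$, with its positions in any order.

A structure has *depth $0$ and width $w$* if it has at most $w$ elements. It has *depth $h+1$ and width $w$* if its relations are defined over one tree $T$ by disjoint shapes of at most $w$ nodes, and every block has depth $h$ and width $w$. The *block* at $u$ is the set of children of $u$ with all the relations $H^u_\nu$.

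**Lemma 3.** *Depth and width are preserved when we copy or drop relations, restrict positions of a relation to subsets, or project a relation to a non-empty set of positions.*

*Proof.* Use induction on the depth. Copying and dropping act on shapes, and restriction shrinks the sets $V_\nu$. For projection, delete the shape nodes that have no retained leaf below them. In each remaining $H^u_\nu$, restrict a deleted position $i$ to the children $c$ with $P_{\nu_i}(c)\ne\emptyset$, and project it away. $\Box$

**Lemma 4 (*Decomposition*).** *For every $\mathbb S$ and $m$ there are $q,h,w$ with the following property. In every labelled tree, the $m$-tuples of distinct leaves with a given pattern form a union of $q$ relations, each of depth $h$ and width $w$.*

*Proof.* Take levels from Fact 2, and raise the root and the leaves to level $K+1$. For $j\le K$, let $d_j(u)$ count the nodes of level $j$ on the path from the root to $u$, inclusive, that come after its last node of greater level.

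Fix residues $\rho_1,\dots,\rho_K$ modulo $m+1$. A node $x$ of level $j\le K$ is a *cut* if $d_j(x)\ge2$ and $d_j(x)\equiv\rho_j$. A node $u$ is *safe* if $d_j(u)+1\not\equiv\rho_j$ for all $j$, and a tuple is safe if all its meets are. An $m$-tuple has fewer than $m$ meets, so it is safe for some choice of residues. It therefore suffices to treat the safe tuples for one choice.

Let $x$ and $x'$ be cuts of level $j$, with $x$ above $x'$ and no node of greater level between them. Let $u$ be a proper ancestor of $x$ that is safe or has level greater than $j$. Then
$$\sigma(u,x')=\sigma(u,x).\tag{$**$}$$
To see this, let $x^-$ be the node of level $j$ preceding $x$. The nodes from $x^-$ down to the parent of $x$ are unsafe and have level at most $j$. So $u$ is above $x^-$, and Fact 2 gives $\sigma(x^-,x')=\sigma(x^-,x)$.

Give a node of level $j$ *rank* $2j$ if it is a cut, and $2j-1$ otherwise. Let $T_i$ be the tree induced on the nodes of rank at least $i$. For an inner node $v$ of $T_i$, we take patterns of tuples of its $T_i$-children with $v$ as root. We prove the following by induction on $i$.

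> For each pattern with at most $m$ entries, the safe tuples of $T_i$-children of $v$ with that pattern form a union of boundedly many relations. All these relations together form a structure of depth $i-1$ and bounded width.

The bounds depend only on $\mathbb S$, $m$ and $i$. We number the relations in the same way at every $v$, padding with empty ones. For $i=1$ there are at most three children. The case $i=2K+1$ is the lemma.

For the step, let $T'$ be the part of $T_i$ from an inner node $v$ of $T_{i+1}$ down to its $T_{i+1}$-children. Given a safe tuple of leaves of $T'$, select nodes of $T'$ as follows.

- If $i$ is odd, select the entries and all their ancestors. No inner node below $v$ is a cut, so $T'$ has height at most $m+2$.
- If $i$ is even, select $v$, the entries, their parents in $T'$ and their meets in $T'$.

The selected nodes form a shape of bounded size. At each selected inner node, the children that lead to entries form a safe tuple. Assign to this node a numbered relation from the induction hypothesis that contains this tuple.

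Now restrict positions, using Lemma 3. Positions occupied by entries must hold leaves of $T'$. Positions at $v$ must hold nodes of depth $1$ in $T'$. If $i$ is odd, every position must hold a node of its original depth.

The relation defined by this shape contains the given tuple, and only boundedly many such relations arise. Consider any tuple in it. All its meets lie in the matched blocks, so it is safe. Its paths consist of segments inside these blocks, whose patterns are prescribed, and of skipped stretches between them.

Stretches are skipped only when $i$ is even, and each runs between two cuts as in $(**)$. The preceding node of the pattern is a safe meet or is $v$. So by $(**)$ the stretch does not affect any label, and all tuples in the relation have the same pattern. $\Box$

Fix a non-principal ultrafilter on $\mathbb N$. Limits and the phrase "almost all" refer to it. Any datum with finitely many possible values can then be assumed independent of $n$. For structures $A_n$, let $[A_n]$ be the least closed class that contains every finite structure mapping to almost all $A_n$.

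**Lemma 5 (*Collapse*).** *Let the finite structures $A_n$ have a common schema, depth $h$ and width $w$. If $\chi(A_n)\to\infty$, then $[A_n]$ contains the loop.*

*Proof.* We use induction on $h$. If $h=0$ and $\chi(A_n)>w$, then some singleton is full, and we are done. Let $h>0$. We may assume that the shapes do not depend on $n$.

A *system* is a finite structure with a relation $P_\nu$ for each shape node $\nu$. For a tree node $v$, let $\mathrm{Sys}(v)$ be the leaves at or below $v$ with the relations $P_\nu(v)$. It grows as $v$ moves up. For a set $\Delta$ of shape nodes, let $p_\Delta$ be the one-element system in which $P_\nu$ holds iff $\nu\in\Delta$.

Fix nodes $v_n$ and distinct children $c_n^1,\dots,c_n^q$ on which the block at $v_n$ induces a structure independent of $n$. The *join* of systems $X_1,\dots,X_q$ is their disjoint union, enlarged by the products that Definition 4 prescribes for these block tuples. We have:

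> **(J)** If $X_j\in[\mathrm{Sys}(c^j_n)]$ for all $j$, then the join lies in $[\mathrm{Sys}(v_n)]$.

This is clear when each $X_j$ maps to almost all $\mathrm{Sys}(c^j_n)$. Lemma 2 extends it to the closed classes, one argument at a time. In the same way, each class $[\mathrm{Sys}(v_n)]$ is closed under disjoint unions.

**Step 1: a colouring.** Fix a number $t$. The *state* of a node $v$ is the set of systems with at most $t$ elements, up to isomorphism, that map to $\mathrm{Sys}(v)$. States can only shrink down a branch.

A *selection* $E$ is a non-empty set of inner shape nodes, each with a non-empty set of *exit* positions. For an inner node $v$ and a state $s'$, define a structure $B(v,s',E)$ on the children of $v$. It has one relation for each $\nu\in E$. To obtain it, restrict the exit positions of $H^v_\nu$ to state $s'$, restrict the other positions to the state of $v$, and project to the exit positions.

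Whenever $\chi(B(v,s',E))\le t$, fix a partition that witnesses this. The *mark* of a child $c$ of $v$ consists of its state and its part numbers in all these partitions. The *tag* of $c$ consists of its mark and a list. This list contains each pair $(\nu,Z)$, with $Z$ a non-empty set of positions, for which some tuple of $H^v_\nu$ has the mark of $c$ throughout $Z$ and the state of $v$ elsewhere.

Colour a leaf by the sets $V_\nu$ that contain it, and by the sequence of tags of the nodes on its branch whose state differs from their parent's. The number of colours is bounded by a function of $t$ alone. So we can choose $t=t_n\to\infty$ slowly enough that almost all $A_n$ have a full colour class.

Choose a tuple of each relation inside this class. Choose nodes $u_\nu$ of $T$ and block tuples that witness these tuples as in Definition 4. For a shape leaf $\nu$, the node $u_\nu$ is the corresponding entry. All these nodes lie above leaves of one colour, so their states belong to one chain.

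Call a position of $\nu$ an *exit* if the witnessing child has a smaller state than $u_\nu$. We may assume that the exits, and the order of the states of the $u_\nu$, do not depend on $n$.

For a sequence of states $s=(s_n)$, put $\mathcal Z_s=[\mathrm{Sys}(v_n)]$, where $v_n$ has state $s_n$. Since $t_n\to\infty$, this does not depend on the choice of the $v_n$, and it grows with $s$.

For each state $s$ of some $u_\nu$, let $\Delta(s)$ be the set of all $\nu$ such that the state of $u_\nu$ is contained in $s$. We prove
$$p_{\Delta(s)}\in\mathcal Z_s$$
by induction from the smallest such state. At the largest state, $\Delta(s)$ contains all shape nodes. Forgetting the non-root relations and applying Lemma 2 then proves the lemma.

Fix $s$. Let $\Delta^-$ consist of the shape leaves and all $\nu$ whose state is smaller than $s$. Let $E$ consist of the inner nodes of state $s$ that have an exit, and call the other inner nodes of state $s$ *pure*.

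All exit children for $E$ have the same tag and the same state $s'$, the next one in the chain. By induction, $p_{\Delta^-}\in\mathcal Z_s$, and also $p_{\Delta^-}\in\mathcal Z_{s'}$ if $E\neq\emptyset$. For the smallest state, $E$ is empty and $p_{\Delta^-}$ is the system of a leaf of the chosen colour.

**Step 2: operations that preserve $\mathcal Z_s$.** For pure $\nu$, let $\nu(X_1,\dots,X_d)$ be the disjoint union of the $X_i$ with $\prod_iP_{\nu_i}(X_i)$ added to $P_\nu$. This operation preserves $\mathcal Z_s$: apply (J) with $\bigsqcup_iX_i$ at each witnessing child.

Next, take systems $X_{\nu,i}\in\mathcal Z_s$, one for each non-exit position $i$ of each $\nu\in E$. Form their disjoint union with a point $y$ that carries $p_{\Delta^-}$. For each $\nu\in E$, add a product to $P_\nu$. Its factor at an exit position is the constant tuple on $y$, and its factor at any other position $i$ is $P_{\nu_i}(X_{\nu,i})$. Call the result $\Omega$. We claim that $\Omega\in\mathcal Z_s$.

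This is clear if $E=\emptyset$. Otherwise, take $v_n=u_\nu$ for one $\nu\in E$, and put $B_n=B(v_n,s'_n,E)$. The tags of all exit children agree. Hence the children of $v_n$ that have the common exit mark form a full set in $B_n$. This set would lie inside one part of any partition fixed for $B_n$, so no partition was fixed. Thus $\chi(B_n)>t_n$. By Lemma 3 and the induction on $h$, the class $[B_n]$ contains the loop.

For a structure $C$ over the schema of $B_n$, define $\Psi(C)$ as follows. Make each element a copy of $p_{\Delta^-}$. For each tuple in the relation $\nu$, attach fresh copies of the $X_{\nu,i}$ and add the product above, with the entries of the tuple at the exit positions. This is an expansion, and it sends the loop to $\Omega$.

Suppose $C$ maps to almost all $B_n$. Choose block tuples that witness its atoms. Apply (J), with $p_{\Delta^-}$ at the children of state $s'$ and $\bigsqcup X_{\nu,i}$ at those of state $s$. The shape children at exit positions lie in $\Delta^-$, so $\Psi(C)$ maps to the disjoint union of this join and $p_{\Delta^-}$. Hence $\Psi(C)\in\mathcal Z_s$. Lemma 2 now gives $[B_n]\subseteq\Psi^{-1}(\mathcal Z_s)$, and so $\Omega\in\mathcal Z_s$.

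**Step 3: merging arguments.** Each operation of Step 2 takes a disjoint union and adds products. Let $\Lambda$ be any operation of this form that preserves $\mathcal Z_s$. We show that it still preserves $\mathcal Z_s$ when one copy of a system fills two of its arguments.

Given $X,X_3,\ldots\in\mathcal Z_s$, put $Y_0=\emptyset$ and $Y_b=\Lambda(Y_{b-1},X,X_3,\dots)$. All $Y_b$ lie in $\mathcal Z_s$. Let $\Phi=\Lambda(X',X,X_3,\dots)$, where $X'$ is another copy of $X$. Let $\mathbf x$ list $X'$ and let $\mathbf y$ list $X$.

The copies of $X$ added at stages $a<b$ give a match of $\Phi$. So $\Phi^{(k)}\to Y_k$ for every $k$, and $\Phi^\circ\in\mathcal Z_s$, as required.

Repeating this, we find that $\mathcal Z_s$ is preserved by the unary operations $X\mapsto\nu(X)$, for pure $\nu$, and $X\mapsto\Omega_{\Delta^-}(X)$. Here $\Omega_\Delta(X)$ consists of $X$, a new point carrying $p_\Delta$, and the products for $E$ with all non-exit factors taken from $X$.

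**Step 4: enlarging $\Delta$.** Suppose that $\Omega_\Delta$ preserves $\mathcal Z_s$. Let $\nu$ have state $s$, with all its children in $\Delta$. We show that $\Omega_{\Delta\cup\{\nu\}}$ preserves $\mathcal Z_s$.

If $\nu$ is pure, then $\Omega_{\Delta\cup\{\nu\}}(X)$ is contained in $\nu(\Omega_\Delta(X))$.

If $\nu\in E$, let $\Phi=\Omega_\Delta(\Omega_\Delta(X))$, with inner point $y$ and outer point $y'$. Let $\mathbf x$ list $X$ and $y$, and let $\mathbf y$ list $X$ and $y'$. Then $\Phi^{(k)}$ maps to the $k$-th iterate of $\Omega_\Delta$ on $X$, so $\Phi^\circ\in\mathcal Z_s$. In $\Phi$, the relation $P_\nu$ has a tuple with $y'$ at the exit positions and $y$ elsewhere. Hence $\Phi^\circ$ contains $\Omega_{\Delta\cup\{\nu\}}(X)$.

Adding the nodes of state $s$ from the bottom up, we reach $\Delta(s)$. Taking $X=\emptyset$ gives $p_{\Delta(s)}\in\mathcal Z_s$. $\Box$

**Lemma 6 (*Colouring*).** *Let $\psi(X_1,\dots,X_m)$ be an MSO formula. Let $\mathcal K$ be a closed class of structures with one $m$-ary relation that does not contain the loop. There is $N$ with the following property. If $\psi$ defines $H$ in a coloured tree, and $\mathcal K$ contains every structure with at most $N$ elements that maps to $H$, then $\chi(H)\le N$.*

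*Proof.* Suppose not. By compactness there are finite restrictions $H_n$ of such relations with $\chi(H_n)>n$ and $[H_n]\subseteq\mathcal K$.

Split the tuples of $H_n$ by equality type and delete repeated entries. Split them further by Fact 3 and Lemma 4. This gives boundedly many relations, of bounded depth and width.

The value of $\chi$ on a union is at most the product of its values on the parts. So one sequence of parts $A_n$ has $\chi(A_n)\to\infty$, and by Lemma 5 the class $[A_n]$ contains the loop. Restoring the repeated entries is an expansion. By Lemma 2, $\mathcal K$ contains the loop, a contradiction. $\Box$

*Proof of Theorem 2.* One direction is Lemma 1. For the other, let $I$ be tree-definable with no open triangle. The class $\mathcal A$ of finite structures that map to $I$ is closed.

Let $Q$ be a BCQ, $C$ a set of its variables, and $c$ a colouring of $I$. A *$C$-match* assigns to each atom of $Q$ an atom of $I$ with the same predicate, subject to two conditions:

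- all occurrences of a variable outside $C$ receive the same element; and
- all occurrences of a variable in $C$ receive elements of the same colour.

We prove, by induction on $|C|$ and for all $Q\notin\mathcal A$ at once, that some colouring admits no $C$-match. When $C$ contains all variables, the quotient of $I$ by this colouring is the required finite structure. The case $C=\emptyset$ is immediate.

Let $x\in C$ have $m$ occurrences, and put $C'=C\setminus\{x\}$. Let $Q'$ result from $Q$ by renaming these occurrences to $x_1,\dots,x_m$. For a structure $A$ with one $m$-ary relation, let $\Psi(A)$ replace each tuple by a copy of $Q'$ attached at $x_1,\dots,x_m$. The variables in $C'$ are shared by all copies, and the others are fresh.

This is an expansion that sends the loop to $Q$. So $\mathcal K=\Psi^{-1}(\mathcal A)$ is closed and does not contain the loop.

Given a colouring and an assignment $\gamma$ of colours to $C'$, consider the $C'$-matches of $Q'$ that use these colours. Let $H_\gamma$ be the set of values of $(x_1,\dots,x_m)$ in these matches. It is defined by a fixed MSO formula with $|C'|$ additional unary predicates. Let $N$ be given by Lemma 6 for this formula and $\mathcal K$. Note that $N$ does not depend on the colouring.

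Up to isomorphism, only finitely many structures $A\notin\mathcal K$ have at most $N$ elements. For each of them, the induction hypothesis gives a colouring with no $C'$-match of $\Psi(A)$. Let $c$ refine all these colourings.

Under $c$, no such $A$ maps to any $H_\gamma$, since this would give a $C'$-match of $\Psi(A)$. Hence $\chi(H_\gamma)\le N$ for each of the finitely many $\gamma$. Refine $c$ by colourings that witness these bounds. A $C$-match of $Q$ under the result would give a monochromatic tuple of some $H_\gamma$, which is impossible. $\Box$

### 4.3 Consequences for classes of TGDs

**Theorem 3 (*Triangle dichotomy*).** *An ontology whose TGDs form a finite-partition-width set has an FC reformulation iff it has no open triangle.*

*Proof.* Necessity follows from Theorem 1 and Lemma 1. For sufficiency, Theorem 2 shows that every $U(D)$ has bounded nulls. It remains to compute the finite structures.

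Given $D$ and $Q$, search for a proof of entailment. In parallel, enumerate all pairs of a finite structure $M$ with $Q\not\to M$ and an MSO definition of a structure in coloured trees. For each pair, test whether some coloured tree makes the defined structure a model of $D\cup\Sigma$ whose $\mathcal R_q$-reduct maps to $M$. This is an MSO sentence about the binary tree, so the test is decidable (Rabin 1969).

A successful test implies $U(D)\to M$, by universality. If $Q$ is not entailed, then the tree-definable universal model makes some test succeed. Theorem 1 now applies. $\Box$

**Lemma 7.** *Suppose that, for each $r$, the balls of radius $r$ in the Gaifman graph of $I$ have bounded treewidth. Then $I$ has no open triangle.*

*Proof.* Suppose all $\Phi^{(n)}$ map to $I$. We obtain homomorphisms $h_{ab}:\Phi\to I$, for $a<b$ in an arbitrarily large index set, with $h_{ab}(\mathbf x)=\mathbf z_a$ and $h_{ab}(\mathbf y)=\mathbf z_b$.

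By the canonical Ramsey theorem (Erdős and Rado 1950), we may keep $2n$ indices on which every element $v$ of $\Phi$ is of one of four kinds. The value $h_{ab}(v)$ is either *constant*, or an injective function of $a$ (*left*), of $b$ (*right*), or of the pair $(a,b)$. Entries of $\mathbf x$ are constant or left, and entries of $\mathbf y$ are constant or right.

Suppose that a path avoiding the constant elements joins a left element to a right one. A shortest such path, of length $r$, has only elements of the fourth kind in its interior. Let $a$ range over the first $n$ indices and $b$ over the last $n$. We get walks from each of $n$ distinct elements $l_a$ to each of $n$ distinct elements $l'_b$. Every element is interior to at most $r$ of these walks.

The walks lie in one ball of radius $2r$, of treewidth at most some $k$ independent of $n$. So we can delete at most $k+1$ elements from their union and leave at most $n/2$ of the $l_a$ in each component. At least $(n-k-1)(n/2-k-1)$ walks then have a deleted interior element. At most $(k+1)r$ walks can have one, a contradiction for large $n$.

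So no such path exists. Fix $a<b<c$ and remove the constant elements from $\Phi$. Map the components that contain a left element by $h_{bc}$, and all other elements by $h_{ab}$. This is a homomorphism that sends both $\mathbf x$ and $\mathbf y$ to $\mathbf z_b$. Hence $\Phi^\circ\to I$. $\Box$

**Theorem 4 (*Bounded treewidth*).** *Every ontology whose TGDs form a bounded-treewidth set has an FC reformulation.*

*Proof.* It has no open triangle by Lemma 7, so Theorem 3 applies. $\Box$

In particular, $\Sigma_2$ of Example 1 has an FC reformulation. By Example 2, Lemma 1 and Theorem 1, $\Sigma_1$ has none.

**Theorem 5 (*Necessity of a width assumption*).** *Some ontology has decidable query answering over its data and query schemas, has no open triangle, and has no FC reformulation.*

*Proof.* Let $X_i$ be a computable sequence of finite undirected graphs with girth and chromatic number greater than $i$ (Erdős 1959), and let $X=\bigsqcup_iX_i$. Let $G_n$ be the largest union $X_1\sqcup\dots\sqcup X_i$ that fits on $n$ elements, and let $F_n$ have all atoms.

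Properties (a) and (b) hold with $X$ in place of $U(D)$. Steps 2–4 in the proof of Theorem 1 do not use (c). They give an ontology that entails, on every non-empty database over its data schema, exactly the BCQs that map to $X$.

A connected query with $k$ variables maps to $X$ iff it maps to one of $X_1,\dots,X_k$. Indeed, its image in a later $X_i$ is a forest, and a forest maps to an edge. So query answering is decidable.

For each $r$, all but finitely many balls of radius $r$ in $X$ are trees. By Lemma 7 there is no open triangle. Finally, $X$ has no loop, but every finite structure that receives all the $X_i$ has one. By Theorem 1 there is no FC reformulation. $\Box$

## 5 Concluding Remarks

We have shown that, up to reformulation, finite controllability means exactly that suitable finite images of the chase can be computed (Theorem 1). For finite-partition-width sets, such images exist exactly when there is no open triangle (Theorems 2 and 3). Every bounded-treewidth set meets this condition (Theorem 4). In this form, both steps of the explanation proposed by Asuncion and Zhang hold, and Theorem 5 shows that the first needs a further hypothesis.

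Our results are stated for constant-free BCQs. Queries with a bounded number of answer variables reduce to these by adding unary markers to both schemas. We have not treated reformulations that preserve answers of all arities at once. We also leave open whether Theorem 2 extends to wider notions of width, such as twin-width.

## References

Amendola, G.; Leone, N.; and Manna, M. 2017. Finite model reasoning over existential rules. *Theory and Practice of Logic Programming* 17. arXiv:1707.01870.

Asuncion, V., and Zhang, Y. 2018. A new finitely controllable class of tuple generating dependencies: The triangularly-guarded class. arXiv:1805.09157.

Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2).

Blumensath, A. 2006. A model-theoretic characterisation of clique width. *Annals of Pure and Applied Logic* 142.

Bonamy, M., and Pilipczuk, M. 2020. Graphs of bounded cliquewidth are polynomially χ-bounded. *Advances in Combinatorics*.

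Bourgaux, C.; Carral, D.; Krötzsch, M.; Rudolph, S.; and Thomazo, M. 2021. Capturing homomorphism-closed decidable queries with existential rules. In *KR*. arXiv:2107.07811.

Colcombet, T. 2007. A combinatorial theorem for trees. In *ICALP*.

Dvořák, Z., and Král', D. 2012. Classes of graphs with small rank decompositions are χ-bounded. *European Journal of Combinatorics* 33.

Erdős, P. 1959. Graph theory and probability. *Canadian Journal of Mathematics* 11.

Erdős, P., and Rado, R. 1950. A combinatorial theorem. *Journal of the London Mathematical Society* 25.

Feller, T.; Lyon, T. S.; Ostropolski-Nalewaja, P.; and Rudolph, S. 2025. Decidability of querying first-order theories via countermodels of finite width. *Logical Methods in Computer Science* 21(2).

Gogacz, T., and Marcinkowski, J. 2013. On the BDD/FC conjecture. In *PODS*.

Gogacz, T., and Marcinkowski, J. 2017. Converging to the chase – a tool for finite controllability. *Journal of Computer and System Sciences* 83(1).

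Gottlob, G.; Manna, M.; and Pieris, A. 2018. Finite model reasoning in hybrid classes of existential rules. In *IJCAI*.

Larroque, L.; Ostropolski-Nalewaja, P.; and Thomazo, M. 2025. No cliques allowed: The next step towards BDD/FC conjecture. *Proceedings of the ACM on Management of Data* 3(2). arXiv:2603.09558.

Nešetřil, J., and Ossona de Mendez, P. 2008. Grad and classes with bounded expansion III. Restricted graph homomorphism dualities. *European Journal of Combinatorics* 29.

Ostropolski-Nalewaja, P., and Thomazo, M. 2026. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.

Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society* 141.

Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences* 77(3).

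Rudolph, S., and Thomazo, M. 2015. Characterization of the expressivity of existential rule queries. In *IJCAI*.

Shelah, S. 1975. The monadic theory of order. *Annals of Mathematics* 102.

Zhang, H.; Zhang, Y.; and You, J.-H. 2016. Expressive completeness of existential rule languages for ontology-based query answering. In *IJCAI*.
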